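# Open-Set Heterogeneous Domain Adaptation with Logarithmically Many Labels: Exact Minimax Error and an Optimal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-set heterogeneous domain adaptation (OSHeDA) asks for a classifier on a target domain that has its own feature space, contains novel classes, and offers very few labels. Existing bounds show that an aligned representation is useful, but not how many labels it takes to find one. We answer this question for targets with $d$ features whose known classes are concentrated, as mixtures of log-concave distributions are. The novel classes are arbitrary. Suppose that some affine encoder maps the target to a low-dimensional representation with joint law close to $\Lambda$. Let $E_G(\Lambda)$ be the largest Bayes error that remains when this representation is written as a mixture of Gaussians and only the component is revealed. We prove that $O(\log d)$ labels and $O(d)$ unlabeled samples attain error $E_G(\Lambda)+\varepsilon$. In the worst case, no learner with $o(d)$ labels improves on $E_G(\Lambda)$, even with unlimited source and unlabeled data, and no learner with $o(\log d)$ labels beats a constant prediction. For bounded or segregated representations, $E_G$ is the Bayes error, so the saving in labels is exponential. However, any positive fraction of novel classes can raise the number of labels needed from $O(\log d)$ to $\Omega(d)$.

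## 1 Introduction

Domain adaptation (DA) uses a labeled source domain to learn in a target domain where labels are scarce (Ben-David et al. 2010). In heterogeneous DA (HeDA) the two domains have different features, so each needs its own encoder into a shared representation space. Pham et al. (2025) introduced OSHeDA, in which the target also contains classes that never appear with a label. They bounded the target error by the source error, an open-set difference, and divergences between representations. Their method aligns the known classes and segregates the unknown ones. In experiments it works with thousands of features and three labels per class.

Their theory does not explain why so few labels should suffice. The joint divergence and the pseudo-label noise in their bounds depend on the missing target labels. The target encoder has at least $d$ parameters, so uniform convergence calls for order $d$ labels. Experiments add a second puzzle: HeDA methods perform about equally well when the source is replaced by well-separated noise (Yao et al. 2025).

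We therefore ask what error can be reached with far fewer than $d$ labels, given that a good representation exists. The answer is a single functional of the law of that representation. Labels are expensive only to the extent that the representation can hide inside Gaussian noise.

Our contributions are as follows.

- We determine the limiting minimax error of OSHeDA with affine encoders and concentrated known classes, for every representation law. It has three levels, with transitions at $\log d$ and $d$ labels.
- We construct a learner that reaches the middle level with $O(\log d)$ labels. It uses no parametric model of the features and no source data, yet it matches lower bounds for learners that know the source exactly.
- We prove that segregation permits vanishing error with $O(\log d)$ labels. We also prove that OSHeDA can need exponentially more labels than closed-set HeDA with the same source.

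## 2 Related Works

**Heterogeneous and open-set DA.** Learning bounds are known for semi-supervised HeDA (Fang et al. 2022), open-set DA (Fang et al. 2020), OSHeDA (Pham et al. 2025), and noise sources (Yao et al. 2026). They are upper bounds in terms of complexities and discrepancies, and do not determine the minimax error. Another line asks when distribution matching identifies the map between domains (Gulrajani and Hashimoto 2022; Shrestha et al. 2026). We do not require identifiability.

**Learning with few trusted labels.** Building a cover from unlabeled data and selecting from it with labels is classical (Benedek and Itai 1991; Balcan and Blum 2010). The same plan underlies semi-verified learning (Charikar, Steinhardt, and Valiant 2017). The difficulty is to prove that the cover is small. The closest result is by Chen et al. (2025), who estimate the mean of an identity-covariance Gaussian among arbitrary outliers, to any accuracy, with a dimension-free number of trusted samples. We treat classification over a nonparametric family, in which an error floor appears.

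**Projections of high-dimensional distributions.** Most projections of a concentrated vector are nearly Gaussian (Sudakov 1978; Diaconis and Freedman 1984; Klartag 2007). Jiang, Lee, and Vempala (2019) study directions drawn from a log-concave law. Our analysis needs a version for directions chosen by an adversary, which we prove in the appendix. It uses an inequality from the construction of Stein kernels by Courtade, Fathi, and Pananjady (2019). Hiding a signal among Gaussian coordinates, as our lower bound does, is familiar from non-Gaussian component analysis (Blanchard et al. 2006; Diakonikolas, Kane, and Stewart 2017).

## 3 Problem Formulation

**Notations.** The label space is $\mathcal Y=\{1,\dots,K,unk\}$, where $unk$ stands for all novel classes. A target is a law $P_t$ of $(X,Y)\in\mathbb R^d\times\mathcal Y$, and $\mathrm{Er}(P_t,h)=P_t(h(X)\ne Y)$. We write $P_{t,k}=P_t(\cdot\mid Y\neq unk)$ and $\lambda=P_t(Y\ne unk)>0$. Gaussian laws may be singular; in particular, point masses are Gaussian.

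**OSHeDA setup.** Following Pham et al. (2025), the learner receives labeled source data, $n$ labeled samples from $P_{t,k}$, unlabeled samples from $P_t(X)$, and the value of $\lambda$. It never sees the label $unk$.

**Representation learning.** An *encoder* is a map $f(x)=Ax+b$ with $A\in\mathbb R^{r\times d}$ and $\|A\|_F\le1$. Any other constant norm bound can be absorbed by rescaling the features. The classifier on top of $f$ is unrestricted, so $f$ may be the first layer of a network. The numbers $r$ and $K$ stay fixed as $d$ grows.

Let $P_t^f$ be the law of $(f(X),Y)$. Let $\Lambda$ be a law of $(Z,Y)\in\mathbb R^r\times\mathcal Y$ with $\Lambda(Y\ne unk)=\lambda$. Its known-class part $Q=\Lambda(\cdot\mid Y\ne unk)$ is the representation law of a fixed source domain. The rest of $\Lambda$ describes where the novel classes land. We measure alignment by

$$\mathcal D_{BL}(\Lambda,\Lambda')=\sup\{|\Lambda(g)-\Lambda'(g)|:\ |g|\le 1,\ g\text{ is 1-Lipschitz in }z\}.$$

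This distance metrizes weak convergence, and it is small whenever the Jensen–Shannon divergence is small.

## 4 Theoretical Analysis

All proofs are in Appendix A. A probability $\rho$ has *Poincaré constant* at most $M$ if $\mathrm{Var}_\rho\, g\le M\,\mathbb E_\rho|\nabla g|^2$ for all smooth Lipschitz $g$.

**Assumption 1 (Concentrated known classes).** There are probabilities $\rho_1,\dots,\rho_M$ on $\mathbb R^d$, each with Poincaré constant at most $M$, such that $P_{t,k}(X)\le\rho_1+\dots+\rho_M$ as measures.

The learner does not know the $\rho_j$. The assumption covers mixtures of Lipschitz images of Gaussians, which have been used to model deep features (Seddik et al. 2020). It also covers mixtures of log-concave laws with bounded covariance, because such a law has Poincaré constant $O(\|\mathrm{Cov}\|_{op})$ (Bizeul, Klartag, and Lehec 2026). Our proofs do not use that theorem. After enlarging $M$, the assumption survives conditioning on any event of constant probability.

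Let $\mathcal T_d(\Lambda,\delta,M)$ be the set of targets that have known-class probability $\lambda$, satisfy Assumption 1, and have an encoder $f$ with $\mathcal D_{BL}(P_t^f,\Lambda)\le\delta$.

**Definition 1 (Gaussian error).** A *Gaussian splitting* of $\Lambda$ is a triple $(\omega,Z,Y)$, with $\omega$ in a standard Borel space, such that $(Z,Y)\sim\Lambda$ and the law of $Z$ given $\omega$ is almost surely Gaussian. Define

$$E_G(\Lambda)=\sup_{\text{Gaussian splittings}}\ \mathbb E\Big[1-\max_y \mathbb P(Y=y\mid\omega)\Big].$$

Let $E_*(\Lambda)$ be the Bayes error of $Y$ given $Z$, and let $E_0(\Lambda)=1-\max_y\Lambda(Y=y)$ be the error of the best constant prediction. Since $\omega=Z$ is allowed, $E_*\le E_G\le E_0$.

### 4.1 Minimax error for OSHeDA (infinite case)

We first let source and unlabeled data be unlimited. An *informed learner* is given $\Lambda$, the source distribution, the exact marginal $P_t(X)$, and $n$ labeled target samples. Define

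$$\mathcal R_d(n;\Lambda,\delta,M)=\inf_{\text{informed }\hat h}\ \sup_{P_t\in\mathcal T_d(\Lambda,\delta,M)}\mathbb E\,\mathrm{Er}(P_t,\hat h),$$

with the convention $\sup\emptyset=0$.

**Theorem 1.** *For every $\Lambda$,*

$$\lim_{\delta\downarrow0}\ \lim_{M\to\infty}\ \limsup_{d\to\infty}\ \mathcal R_d(n_d;\Lambda,\delta,M)=
\begin{cases}
E_0(\Lambda)&\text{if } n_d/\log d\to0,\\
E_G(\Lambda)&\text{if } n_d/\log d\to\infty\text{ and }n_d/d\to0,\\
E_*(\Lambda)&\text{if } n_d/d\to\infty.
\end{cases}$$

*The same holds with $\liminf$ in place of $\limsup$.*

**Remark 1.** The last case is classical. The middle case is the main result. In the minimax sense, everything that can be learned with $o(d)$ labels can already be learned, up to any fixed $\varepsilon$, with $O(\log d)$ labels.

**Proposition 1.**

1. *If $\mathbb E e^{c|Z|^2}<\infty$ for all $c$, for example if $Z$ is bounded, then $E_G=E_*$.*
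2. *If the class-conditional laws of $Z$, including that of $unk$, have pairwise disjoint supports, then $E_G=0$.*
3. *If $Z$ is Gaussian, then $E_G=E_0$.*

**Remark 2.** Part 2 gives a statistical reason to seek the segregated representations advocated by Pham et al. (2025). If one exists, then error $\varepsilon$ is attainable with $O(\log d)$ labels, even when novel classes make up most of the target.

### 4.2 Learning bounds for OSHeDA (finite case)

Theorem 1 rests on two finite-sample results.

**Theorem 2.** *For all integers $k,M\ge1$ there are a constant $C(k,M)$ and a learner with the following properties.*

1. *For every $d\ge2$, it uses at most $C\log d$ labeled samples, at most $Cd$ unlabeled samples, and the value $\lambda$. It uses neither $\Lambda$ nor source data. For fixed $k$, the constant $C$ is polynomial in $M$.*
2. *For every $\Lambda$ and $\varepsilon>0$ there is $k_0(\Lambda,\varepsilon)$ such that, for all $k\ge k_0$ and all $M$ and $d$,*

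$$\sup_{P_t\in\mathcal T_d(\Lambda,\delta_k,M)}\mathbb E\,\mathrm{Er}(P_t,\hat h)\le E_G(\Lambda)+\varepsilon .$$

*Here $\delta_k>0$ depends only on $k$ and $r$.*

**Theorem 3.** *Let $\iota_n=1+n\log(K/\lambda)$. For every $\Lambda$ and $\delta,\varepsilon>0$ there is $M$ such that, for all $d\ge2r$ and all $n$,*

$$\mathcal R_d(n;\Lambda,\delta,M)\ \ge\ \max\left\{E_G(\Lambda)-\varepsilon-2\Big(\frac{r\iota_n}{d}\Big)^{1/4},\ \ E_0(\Lambda)-\Big(\frac{\iota_n}{\log\lfloor d/r\rfloor}\Big)^{1/2}\right\}.$$

**Remark 3.** The upper bound ignores the source, while the lower bound grants complete knowledge of it. Source data may improve constants, but they cannot lower the level $E_G$. The exponential saving comes from the existence of a suitable target representation. This is consistent with the success of noise sources in Yao et al. (2025, 2026).

The saving does require concentration. A covariance bound is not enough.

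**Proposition 2.** *Suppose $\mathbb E_\Lambda|Z|^2<\infty$ and $\varepsilon>0$. There are $c,C>0$ such that, for all large $d$, every informed learner with $n\le cd$ labels has expected error at least $E_0(\Lambda)-\varepsilon$ on some target with $\mathbb EXX^\top\preceq CI$ and $P_t^f=\Lambda$ for an encoder $f$.*

### 4.3 Comparison with closed-set and homogeneous DA

If the domains share a known encoder, the problem is $r$-dimensional and $d$ plays no role. The next result shows that heterogeneity alone is also cheap, whereas its combination with novel classes is not.

**Theorem 4.** *Let the source representation law $Q$ have a bounded density and bounded support.*

1. *If $\lambda=1$, then for all $M$ and $\varepsilon>0$, $O(\log d)$ labels give error at most $E_*(Q)+\varepsilon$ on $\mathcal T_d(Q,0,M)$.*
2. *For every $\lambda\in(0,1)$ there are $\Lambda$ with known-class part $Q$, an integer $M$, and $\Delta>0$ such that, for all $d\ge2r$,*

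$$\mathcal R_d(n;\Lambda,0,M)\ge E_*(\Lambda)+\Delta-2(r\iota_n/d)^{1/4}.$$

**Remark 4.** In part 2 the known classes are aligned exactly, so both divergences in Theorem 1 of Pham et al. (2025) vanish at the true encoder. Approaching the error available with that encoder still takes $\Omega(d)$ labels.

## 5 Methodology

We now define the learner of Theorem 2. It builds a short list of pseudo-labelings without looking at labels, and then uses the labels to choose one. The construction is information-theoretic, and we make no claim about running time.

### 5.1 Objective function

Fix real functions $g_l(z)=\int e^{i\xi\cdot z}\hat g_l(\xi)\,d\xi$, $l\ge1$, whose span is dense in $C_0(\mathbb R^r)$. We take each $\hat g_l$ continuous and compactly supported, with $\int|\hat g_l|\le1$. Such a sequence exists because Fourier transforms of integrable functions are dense in $C_0$.

Choose $T\ge1$ so that $\hat g_1,\dots,\hat g_k$ vanish for $|\xi|>T$. Then $g_1,\dots,g_k$ are bounded by 1 and are $T$-Lipschitz. Put

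$$\delta_k=\frac1{kT},\qquad \tau=\frac1{11k^2M}.$$

For a law $\nu$ of $(Z,Y)$, define its *signature* and its *distance from Gaussianity*:

$$s_k(\nu)=\big(\mathbb E_\nu[g_l(Z)\mathbf 1\{Y=y\}]\big)_{l\le k,\,y\in\mathcal Y},\qquad
\mathrm{dist}_k(\nu)=\inf_{\Gamma\text{ Gaussian}}\max_{l\le k}|\mathbb E_\nu g_l(Z)-\Gamma(g_l)|.$$

Let $\mathcal Q$ be the grid of spacing $1/k$ in $[-1,1]^{k(K+1)}$. For $q\in\mathcal Q$, we relax Definition 1 as follows:

$$E_k(q)=\sup\ \operatorname{avg}_i\Big(1-\max_y\nu_i(Y=y)\Big).$$

The supremum is over finite families of laws $(\nu_i)$ satisfying

$$\|s_k(\operatorname{avg}_i\nu_i)-q\|_\infty\le\frac1k,\qquad \operatorname{avg}_i\ \nu_i(Y\ne unk)\,\mathrm{dist}_k(\nu_i)\le\frac1k. \tag{1}$$

### 5.2 Pseudo-labeling in two stages

Pool the features of the $n$ labeled samples, $N-n-1$ unlabeled samples, and the test point. Shuffle them uniformly to obtain $x_1,\dots,x_N$. For $h,y\in\mathcal Y^N$, let $\mathrm{dis}(h,y)$ be the fraction of positions where they differ.

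Call $B\subseteq[N]$ *concentrated* if there are a probability $\rho$ with Poincaré constant at most $M$ and a measure $0\le\mu\le\rho$ such that

$$\sup_{|w|\le6T}\Big|\frac1N\sum_{j\in B}e^{iw\cdot x_j}-\int e^{iw\cdot x}d\mu\Big|<\tau^2. \tag{2}$$

Call $(y,q)\in\mathcal Y^N\times\mathcal Q$ *admissible* if both of the following hold:

- The set $\{i:y_i\ne unk\}$ is a disjoint union of $M$ concentrated sets, possibly empty.
- Some encoder $f$ satisfies $\|s_k(\frac1N\sum_i\delta_{(f(x_i),y_i)})-q\|_\infty<1/k$.

The learner has two stages, with ties broken lexicographically.

- **Stage 1.** Find a smallest list $\mathcal L\subseteq\mathcal Y^N$ such that every admissible $(y,q)$ has some $h\in\mathcal L$ with $\mathrm{dis}(h,y)\le E_k(q)+1/k$.
- **Stage 2.** Choose $\hat h\in\mathcal L$ minimizing the estimate below, and output its entry at the test point:

$$\widehat{\mathrm{Er}}(h)=1-\frac1N\sum_{i}\mathbf 1\{h_i=unk\}-\frac\lambda n\sum_{i\text{ labeled}}\big(\mathbf 1\{h_i=y_i\}-\mathbf 1\{h_i=unk\}\big). \tag{3}$$

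Equation (3) is the risk rewriting of positive-unlabeled learning (du Plessis, Niu, and Sugiyama 2014), which also underlies the open-set difference. Admissibility is an open condition on $(x_1,\dots,x_N)$, so the learner is measurable.

The list is short for the following reason. Any collection of encoders has a subcollection of relative size $d^{-O(1)}$ in which no single direction carries much of the variation. At a typical point of any concentrated set, the outputs of these encoders then look like a Gaussian sample. The index of the point therefore plays the role of $\omega$ in a Gaussian splitting, and a plurality vote has error at most about $E_G$. Thus one pseudo-labeling serves a $d^{-O(1)}$ fraction of all candidates.

## 6 Examples

This work is theoretical, so we give exact values in place of experiments. Take $r=1$, $\lambda=1$, and $Y=\operatorname{sign}Z$. In every row $E_*=0$ and $E_0=1/2$.

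| Law of $Z$ | $E_G$ |
|---|---|
| Uniform on $[-1,1]$ | $0$ |
| $\mathcal N(0,1)$ conditioned to avoid an interval $(-a,a)$ | $0$ |
| $a\,\mathcal N(0,1)+(1-a)\,\mathrm{Unif}\{\pm1\}$ | $a/2$ |
| Centered Gaussian, Laplace, or Student | $1/2$ |

The first two rows follow from Proposition 1. In the third, point masses contribute no error. Nondegenerate components have total mass at most $a$ and error at most $1/2$ each, and the displayed mixture attains this bound. The laws in the last row are mixtures of centered nondegenerate Gaussians. Thus being non-Gaussian is not sufficient for learning with few labels.

## 7 Conclusion

For affine encoders and concentrated known classes, the minimax error of OSHeDA between $\log d$ and $d$ labels is the Gaussian error of the representation. This identifies when alignment saves exponentially many labels and how novel classes can remove the saving. Our constants depend on $\Lambda$ and $\varepsilon$ through a compactness argument. Explicit rates, an efficient learner, and the behavior inside the two transition windows remain open.

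## References

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Balcan, M.-F.; and Blum, A. 2010. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3).

Ben-David, S.; Blitzer, J.; Crammer, K.; Kulesza, A.; Pereira, F.; and Vaughan, J. W. 2010. A theory of learning from different domains. *Machine Learning*, 79.

Benedek, G.; and Itai, A. 1991. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86(2).

Bizeul, P.; Klartag, B.; and Lehec, J. 2026. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Blanchard, G.; Kawanabe, M.; Sugiyama, M.; Spokoiny, V.; and Müller, K.-R. 2006. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 7.

Charikar, M.; Steinhardt, J.; and Valiant, G. 2017. Learning from untrusted data. In *STOC*.

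Chen, Z.; Compton, S.; Kane, D.; and Li, J. 2025. High-accuracy list-decodable mean estimation. arXiv:2511.17822.

Courtade, T.; Fathi, M.; and Pananjady, A. 2019. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55(2).

Diaconis, P.; and Freedman, D. 1984. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12(3).

Diakonikolas, I.; Kane, D.; and Stewart, A. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

du Plessis, M. C.; Niu, G.; and Sugiyama, M. 2014. Analysis of learning from positive and unlabeled data. In *NeurIPS*.

Fang, Z.; Lu, J.; Liu, F.; Xuan, J.; and Zhang, G. 2020. Open set domain adaptation: Theoretical bound and algorithm. *IEEE TNNLS*, 32(10).

Fang, Z.; Lu, J.; Liu, F.; and Zhang, G. 2022. Semi-supervised heterogeneous domain adaptation: Theory and algorithms. *IEEE TPAMI*, 45(1).

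Gulrajani, I.; and Hashimoto, T. 2022. Identifiability conditions for domain adaptation. In *ICML*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58.

Jiang, H.; Lee, Y. T.; and Vempala, S. 2019. A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

Klartag, B. 2007. A central limit theorem for convex sets. *Inventiones Mathematicae*, 168.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4).

Novikoff, A. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Pham, T.-H.; Wang, Y.; Yin, C.; Zhang, X.; and Zhang, P. 2025. Open-set heterogeneous domain adaptation: Theoretical analysis and algorithm. In *AAAI*. arXiv:2412.13036.

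Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.

Seddik, M. E. A.; Louart, C.; Tamaazousti, M.; and Couillet, R. 2020. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. In *ICML*.

Shrestha, S.; Timilsina, S.; Nguyen, H.-S.; and Fu, X. 2026. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.

Sudakov, V. N. 1978. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Doklady Akademii Nauk SSSR*, 243.

Yao, Y.; Song, J.; Li, H.; Yuan, T.; Wu, J.; and Zhang, Y. 2026. Semi-supervised noise adaptation: Transferring knowledge from noise domain. arXiv:2606.00558.

Yao, Y.; Zhang, X.; Zhang, Y.; Jin, J.; and Yang, Q. 2025. Noise may contain transferable knowledge: Understanding semi-supervised heterogeneous domain adaptation from an empirical perspective. arXiv:2502.13573.

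## Appendix A: Proofs

### A.1 Additional Lemmas

For $0<\eta<1$, call a random vector $u\in\mathbb R^d$ on a finite probability space *$\eta$-spread* if $|u|\le1$ and $\mathbb P(|u\cdot v|>\eta)\le\eta/d$ for every unit vector $v$.

**Lemma 1.** *Let $X$ have mean zero, covariance $\Sigma$, and Poincaré constant at most 1. Let $u$ be $\eta$-spread, and let $\alpha$ be a complex random variable on the same finite space with $|\alpha|\le1$. Assume $(u,\alpha)$ is independent of $X$. For real $t$ and $R=\max(1,|t|)$,*

$$\Big\|\,\mathbb E_{u,\alpha}\big[\alpha\,(e^{itu\cdot X}-e^{-t^2u^\top\Sigma u/2})\big]\Big\|_{L^2(X)}\le60R^4\sqrt\eta .$$

**Proof of Lemma 1.** For every random weight $\chi$ and every vector $v$, spreadness gives

$$\mathbb E\big[|\chi|\,|u\cdot v|\big]\le\eta|v|\big(\mathbb E|\chi|+\max|\chi|/d\big). \tag{4}$$

We apply the Poincaré inequality to complex and vector-valued functions one real coordinate at a time.

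*Step 1: change of variables.* The Poincaré inequality gives $\Sigma\preceq I$. Put $S=(\Sigma+R^{-2}I)^{1/2}$, $V=S^{-1}X$, and $w=tSu$, so that $w\cdot V=tu\cdot X$. The vector $V$ has Poincaré constant at most $R^2$ and covariance $\tilde\Sigma\preceq I$. Moreover,

$$\|S\|_{op}\le\sqrt2,\qquad |w|^2\le2R^2,\qquad |w|^2\le w^\top\tilde\Sigma w+1 .$$

Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\mathbb Eww^\top$. For $0\le\ell\le\log_2d$, let $\Pi_\ell$ project onto the eigenvectors with indices in $[2^\ell,2^{\ell+1})$. Put $\Pi_{>\ell}=\sum_{\ell'>\ell}\Pi_{\ell'}$ and $h_\ell=(\sum_{j\ge2^\ell}\gamma_j^2)^{1/2}$. Since $h_\ell\le\sum_{\ell'\ge\ell}2^{\ell'/2}\gamma_{2^{\ell'}}$, we have

$$\sum_\ell2^{\ell/2}h_\ell\le\frac1{1-2^{-1/2}}\sum_{\ell}2^{\ell}\gamma_{2^\ell}\le7\sum_j\gamma_j\le14R^2. \tag{5}$$

*Step 2: interpolation.* Let $\varphi(b)=\mathbb Ee^{ib\cdot V}$. We move from $0$ to $w$ by adding one block at a time, starting with the smallest eigenvalues. For $s\in[0,1]$, write $a=\Pi_\ell w$ and $b=s\Pi_\ell w+\Pi_{>\ell}w$. Differentiating gives

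$$\frac{d}{ds}\Big[e^{b^\top\tilde\Sigma b/2}\varphi(b)\Big]=i\,e^{b^\top\tilde\Sigma b/2}\,\epsilon_{\ell,s}(w),\qquad
\epsilon_{\ell,s}(w)=\mathbb E_V\big[(a\cdot V)\big(e^{ib\cdot V}-i\varphi(b)\,b\cdot V\big)\big].$$

Along this path, $b^\top\tilde\Sigma b\le|w|^2\le w^\top\tilde\Sigma w+1$. Hence

$$\big|\varphi(w)-e^{-w^\top\tilde\Sigma w/2}\big|\le\sqrt e\sum_\ell\int_0^1|\epsilon_{\ell,s}(w)|\,ds. \tag{6}$$

*Step 3: one block.* Fix $\ell$ and $s$. Choose $\sigma=\sigma(w)$ of modulus one with $\sigma\epsilon_{\ell,s}=|\epsilon_{\ell,s}|$, and define

$$F(x)=\mathbb E_w\big[\sigma a\,(e^{ib\cdot x}-i\varphi(b)\,b\cdot x)\big].$$

We have $\mathbb EV=0$, $F=\Pi_\ell F$, and $\mathbb E|\Pi_\ell V|^2\le2^\ell$. The Cauchy–Schwarz and Poincaré inequalities therefore give

$$\mathbb E_w|\epsilon_{\ell,s}|=\mathbb E_V\big[\Pi_\ell V\cdot(F(V)-\mathbb EF(V))\big]\le2^{\ell/2}R\,\big(\mathbb E\|\nabla F(V)\|_F^2\big)^{1/2}. \tag{7}$$

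Put $\zeta_w=e^{ib\cdot V}-\varphi(b)$, so that $\|\zeta_w\|_{L^2}\le1$ and $\nabla F(V)=i\,\mathbb E_w[\sigma ab^\top\zeta_w]$. Let primes denote an independent copy of $w$, and put $\chi=\sigma'(a\cdot a')(b\cdot b')$. Then

$$\mathbb E\|\nabla F(V)\|_F^2=\mathbb E_w\mathbb E_V\Big[\sigma\zeta_w\,\overline{\mathbb E_{w'}[\chi\zeta_{w'}]}\Big]\le\mathbb E_w\big\|\mathbb E_{w'}[\chi\zeta_{w'}]\big\|_{L^2}.$$

For fixed $w$, the last norm is the standard deviation of $x\mapsto\mathbb E_{w'}[\chi e^{ib'\cdot x}]$ at $V$. The vector $b'$ is the image of $u'$ under a fixed matrix of norm at most $\sqrt2R$. By (4), the real and imaginary parts of the gradient of this function each have norm at most $\sqrt2R\eta(\mathbb E_{w'}|\chi|+\max|\chi|/d)$. Also $\max|\chi|\le4R^4$, and Cauchy–Schwarz gives

$$\mathbb E_{w,w'}|\chi|\le\|\mathbb Eaa^\top\|_F\,\|\mathbb Ebb^\top\|_F\le h_\ell^2 .$$

A second use of the Poincaré inequality now yields

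$$\mathbb E\|\nabla F(V)\|_F^2\le2R^2\eta\,(h_\ell^2+4R^4/d). \tag{8}$$

*Step 4: summation.* Combining (5)–(8) with $\sum_\ell2^{\ell/2}\le3.5\sqrt d$, we get

$$\mathbb E_w\big|\varphi(w)-e^{-w^\top\tilde\Sigma w/2}\big|\le\sqrt{2e}\,R^2\sqrt\eta\,(14R^2+7R^2)\le50R^4\sqrt\eta .$$

This bounds the modulus of the mean, over $X$, of the function in the lemma. By (4), its gradient has norm at most $2\sqrt2R\eta$, which bounds its standard deviation. Adding the two bounds proves the lemma. ∎

The next lemma uses the perceptron potential (Novikoff 1962). Its role is that of the conditioning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 2.** *Let $\Psi$ map a nonempty finite set $\mathcal A$ into a Euclidean unit ball, and let $\eta,p\in(0,1)$. There are a vector $c$ and a set $\mathcal C\subseteq\mathcal A$ with $|\mathcal C|\ge(p/2)^{1/\eta^2}|\mathcal A|$ such that $|\Psi-c|\le1$ on $\mathcal C$ and, for every unit $v$, at most a fraction $p$ of $\mathcal C$ has $|\langle\Psi-c,v\rangle|>\eta$.*

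**Proof of Lemma 2.** Start with $\mathcal C=\mathcal A$ and $c=0$. Suppose some $v$ violates the conclusion. After possibly changing its sign, more than a fraction $p/2$ of $\mathcal C$ has $\langle\Psi-c,v\rangle>\eta$. Keep these elements and replace $c$ by $c+\eta v$. On each of them, $|\Psi-c|^2$ falls by at least $\eta^2$. So the process stops after at most $1/\eta^2$ steps. ∎

**Lemma 3.** *Fix any $x_1,\dots,x_N\in\mathbb R^d$ with $d\ge2$, and any nonempty finite family of encoders $(f_y)_{y\in\mathcal A}$. There is $\mathcal C\subseteq\mathcal A$ with $|\mathcal C|\ge d^{-C_0}|\mathcal A|$ and the following property. If $\nu_i$ is the law of $f_y(x_i)$ for $y$ uniform in $\mathcal C$, then every concentrated set $B$ satisfies*

$$\frac1N\sum_{i\in B}\mathrm{dist}_k(\nu_i)\le\frac1{kM}.$$

*The constant $C_0=C_0(k,M)$ is polynomial in $M$.*

**Proof of Lemma 3.** Consider $k$-tuples of $T$-Lipschitz functions, bounded by 1, on the ball of radius $3\sqrt M/\tau$ in $\mathbb R^r$. Rounding their values on a grid partitions these tuples into $1/\beta$ classes of sup-norm diameter at most $\tau$, where $\log(1/\beta)$ is polynomial in $M$. Set

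$$\eta=\Big(\frac{\tau}{240M^2T^4}\Big)^2,\qquad p=\frac{\beta\eta}{d}.$$

*Step 1: choice of $\mathcal C$.* Let $A_y$ be the linear part of $f_y$. Apply Lemma 2 to

$$\Psi(y)=\frac1{\sqrt2}\Big(A_y,\ \big(g_l(f_y(x_i))/\sqrt{kN}\big)_{i\le N,\,l\le k}\Big).$$

This gives a set $\mathcal C$ of the required size and a center $c$. Write the first block of $c$ as $A_0/\sqrt2$, and put $U_y=A_y-A_0$. Then $\|U_y\|_F\le\sqrt2$ on $\mathcal C$, and so $\|A_0\|_F\le3$.

*Step 2: a subfamily adapted to $B$.* Fix a concentrated set $B$ with witnesses $\mu\le\rho$. Let $X\sim\rho$ have mean $m$ and covariance $\Sigma$. Put $W=A_0(X-m)$, so that $\mathbb E|W|^2\le9M$. For $y\in\mathcal C$ define

$$\Gamma_y=\mathcal N\big(f_y(m),\,U_y\Sigma U_y^\top\big),\qquad H_{y,l}(w)=\int g_l(w+z)\,\Gamma_y(dz).$$

These functions are $T$-Lipschitz and bounded by 1. Hence there is $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge\beta|\mathcal C|$ whose tuples $(H_{y,l})_{l\le k}$ all lie in one class. Fix $y_0\in\mathcal C'$. Since $\mathbb P(|W|>3\sqrt M/\tau)\le\tau^2$,

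$$\|H_{y,l}(W)-H_{y_0,l}(W)\|_{L^2}\le3\tau\qquad(y\in\mathcal C'). \tag{9}$$

On both $\mathcal C$ and $\mathcal C'$, and for every unit $v$, at most a fraction $\eta/d$ of the elements have $|\langle\Psi-c,v\rangle|>\eta$. Thus the averages of $\Psi$ over $\mathcal C$ and $\mathcal C'$ are both within $2\eta$ of $c$. Comparing their second blocks gives

$$\frac1N\sum_{i\le N}\max_{l\le k}\big|\operatorname{avg}_{\mathcal C}g_l(f_y(x_i))-\operatorname{avg}_{\mathcal C'}g_l(f_y(x_i))\big|\le\sqrt{32k}\,\eta\le6\sqrt k\,\tau. \tag{10}$$

*Step 3: Gaussian approximation.* For a unit $e\in\mathbb R^r$ and $y$ uniform in $\mathcal C'$, the vector $u=U_y^\top e/\sqrt2$ is $\eta$-spread, because $u\cdot v=\langle\Psi(y)-c,(ev^\top,0)\rangle$. Note that

$$f_y(X)=W+f_y(m)+U_y(X-m).$$

For $\xi=|\xi|e$ with $|\xi|\le T$, apply Lemma 1 to $(X-m)/\sqrt M$, with $t=\sqrt{2M}|\xi|$ and $\alpha=\exp(i\xi\cdot f_y(m))$. We obtain

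$$\Big\|\operatorname{avg}_{\mathcal C'}\Big[e^{i\xi\cdot f_y(X)}-\int e^{i\xi\cdot(W+z)}\,\Gamma_y(dz)\Big]\Big\|_{L^2}\le240M^2T^4\sqrt\eta=\tau .$$

Integrate against $\hat g_l$ and use (9). The real function

$$D_l(x)=\operatorname{avg}_{\mathcal C'}g_l(f_y(x))-H_{y_0,l}(A_0(x-m))$$

then satisfies $\|D_l\|_{L^2(\rho)}\le4\tau$.

*Step 4: passage to the sample.* The function $D_l$ is the Fourier transform of a measure of total variation at most 2, supported in the ball of radius $3T$. So $D_l^2$ is the transform of a measure of total variation at most 4, supported in the ball of radius $6T$. By (2) and $\mu\le\rho$,

$$\frac1N\sum_{i\in B}D_l(x_i)^2\le\int D_l^2\,d\mu+4\tau^2\le20\tau^2 .$$

It follows that $\frac1N\sum_{i\in B}\max_l|D_l(x_i)|\le5\sqrt k\,\tau$. For each $i$, the numbers $H_{y_0,l}(A_0(x_i-m))$ are the integrals of the $g_l$ against a single Gaussian. Together with (10), this bounds the sum in the lemma by $11\sqrt k\,\tau\le1/(kM)$. ∎

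**Lemma 4.** *For every pool, $\log(2|\mathcal L|)\le C_1\log d+\log N$, where $C_1(k,M)$ is polynomial in $M$.*

**Proof of Lemma 4.** Fix $q$. Let $\mathcal A$ be any nonempty set of labelings $y$ for which $(y,q)$ is admissible. Choose a witnessing encoder $f_y$ and concentrated sets $B_1(y),\dots,B_M(y)$ for each. Take $\mathcal C$ from Lemma 3, and let $\nu_i$ be the joint law of $(f_y(x_i),y_i)$ for $y$ uniform in $\mathcal C$.

The family $(\nu_i)$ satisfies the first constraint in (1), because $s_k$ is linear. It satisfies the second because

$$\frac1N\sum_i\nu_i(Y\neq unk)\,\mathrm{dist}_k(\nu_i)=\operatorname{avg}_{y\in\mathcal C}\sum_{j\le M}\frac1N\sum_{i\in B_j(y)}\mathrm{dist}_k(\nu_i)\le\frac1k .$$

Let $h_i$ be a most likely label under $\nu_i$. By the definition of $E_k$, we have $\operatorname{avg}_{\mathcal C}\mathrm{dis}(h,y)\le E_k(q)\le1$. By Markov's inequality, $\mathrm{dis}(h,y)\le E_k(q)+1/k$ for at least a fraction $1/(2k)$ of $\mathcal C$.

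Thus one labeling serves a fraction $\kappa=d^{-C_0}/(2k)$ of any such $\mathcal A$. Remove the served elements and repeat. Since there are at most $(K+1)^N$ labelings, none remain after at most $1+\kappa^{-1}N\log(K+1)$ rounds. Taking the union over the $(2k+1)^{k(K+1)}$ values of $q$ proves the bound. ∎

**Lemma 5.** *Let $\bar E_k(\Lambda)=\max\{E_k(q):q\in\mathcal Q,\ \|q-s_k(\Lambda)\|_\infty\le3/k\}$. Then $\limsup_k\bar E_k(\Lambda)\le E_G(\Lambda)$.*

**Proof of Lemma 5.** Let $\mathcal P$ be the compact space of probabilities on $(\mathbb R^r\cup\{\infty\})\times\mathcal Y$, and set $g_l(\infty)=0$. We may assume the limsup is positive. Along a subsequence attaining it, choose feasible families whose values are within $1/k$ of $\bar E_k(\Lambda)$. Regard each family as a uniform distribution on finitely many points of $\mathcal P$. Along a further subsequence, these distributions converge weakly to a probability $\Pi$ on $\mathcal P$. By continuity,

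$$\limsup_k\bar E_k(\Lambda)=\int\Big(1-\max_y\nu(Y=y)\Big)\,\Pi(d\nu). \tag{11}$$

The barycenter of $\Pi$ agrees with $\Lambda$ on every function $g_l(z)\mathbf 1\{Y=y\}$. So its restriction to $\mathbb R^r\times\mathcal Y$ is $\Lambda$, and it has no mass at infinity.

For fixed $j$, the function $\nu\mapsto\nu(Y\ne unk)\,\mathrm{dist}_j(\nu)$ is continuous, and $\mathrm{dist}_j\le\mathrm{dist}_k$ for $k\ge j$. By (1), its $\Pi$-integral is zero. Hence almost every $\nu$ has either $\nu(Y=unk)=1$, or $\mathrm{dist}_j(\nu)=0$ for all $j$. In the second case its $Z$-marginal is a vague limit of Gaussians. Being a probability on $\mathbb R^r$, it is a weak limit of Gaussians and is therefore Gaussian.

Draw $\nu\sim\Pi$ and then $(Z,Y)\sim\nu$. Set $\omega=\nu$ if the $Z$-marginal of $\nu$ is Gaussian, and $\omega=(\nu,Z)$ otherwise. This is a Gaussian splitting of $\Lambda$. Revealing $Z$ in the latter case does not change the error, since $Y=unk$ there. So the error of this splitting equals (11). ∎

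**Lemma 6.** *Let $\theta$ be random on a finite set. Consider targets with a common feature marginal, label kernels $p_\theta(y\mid x)$, and known-class probability $\lambda$. Let $\theta'$ be a conditionally independent copy of $\theta$ given the $n$ labeled samples. Then $I(\theta;\theta')\le n\log(K/\lambda)$. Moreover, for any fixed kernel $\bar p$, every informed learner has average error at least*

$$1-\mathbb E\max_y\bar p(y\mid X)-\sqrt{\mathbb E\,c(\theta,\theta')},$$

*where $c(\theta,\theta')=\mathbb E_X\sum_y(p_\theta-\bar p)(y\mid X)\,(p_{\theta'}-\bar p)(y\mid X)$.*

**Proof of Lemma 6.** One labeled sample has density at most $K/\lambda$ with respect to the product of the feature marginal and the uniform law on $\{1,\dots,K\}$. This reference law does not depend on $\theta$. So the labeled sample $D_{t_l}$ satisfies $I(\theta;D_{t_l})\le n\log(K/\lambda)$, and data processing gives the first claim.

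The learner's other inputs do not depend on $\theta$. Its accuracy is therefore at most $\mathbb E\max_y\hat p(y\mid X)$, where $\hat p=\mathbb E[p_\theta\mid D_{t_l}]$. Finally, $\max_y\hat p\le\max_y\bar p+|\hat p-\bar p|_2$ and $\mathbb E|\hat p-\bar p|_2^2=\mathbb E\,c(\theta,\theta')$. ∎

### A.2 Proof of main theorems

**Proof of Theorem 2.** Take $N=\lceil C_2d\rceil$ and $n=\lceil k^2(C_1\log d+\log N)\rceil$. We choose $C_2(k,M)$ so large that $n/N\le1/(4k)$, that $N^{-1/2}\le1/(4k)$, and that the two failure probabilities below are each at most $1/(2k)$. A value polynomial in $M$ suffices. Let $y$ be the true labeling of the pool.

*The known points form $M$ concentrated sets.* By Assumption 1, we can write $P_{t,k}(X)=\sum_j\mu_j$ with $\mu_j\le\rho_j$. Independently assign each known point $x$ to $B_j$ with probability $(d\mu_j/dP_{t,k})(x)$. The measure $\frac1N\sum_{i\in B_j}\delta_{x_i}$ has mean $\lambda'\mu_j\le\rho_j$, where $\lambda'=(n+\lambda(N-n))/N$.

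Fix $j$. Let $m$ be the mean of $\rho_j$, and let $\chi$ indicate that a pool point $x$ is assigned to $B_j$. Then

$$\chi\, e^{iw\cdot(x-m)}=\chi+\big(e^{iw\cdot\chi(x-m)}-1\big),\qquad \mathbb E\,\chi|x-m|^2\le Md .$$

The pool points are independent before shuffling. Apply symmetrization and contraction (Ledoux and Talagrand 1991) to the 1-Lipschitz functions $\cos-1$ and $\sin$. The left side of (2), with $\mu=\lambda'\mu_j$, then has expectation at most $N^{-1/2}+48T\sqrt{Md/N}$. Thus all $B_j$ are concentrated, except with probability at most $49MT\tau^{-2}\sqrt{Md/N}$.

*The signature is close to that of $\Lambda$.* Let $f$ be an encoder with $\mathcal D_{BL}(P_t^f,\Lambda)\le\delta_k$. Then $\|s_k(P_t^f)-s_k(\Lambda)\|_\infty\le1/k$. The signature of the pool under $f$ has mean within $2n/N\le1/(2k)$ of $s_k(P_t^f)$. It is within $1/(2k)$ of its mean, except with probability at most $2k(K+1)e^{-N/(8k^2)}$.

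Round this signature to the grid. With probability at least $1-1/k$, we obtain an admissible pair $(y,q)$ with $\|q-s_k(\Lambda)\|_\infty\le3/k$. Therefore

$$\mathbb E\min_{h\in\mathcal L}\mathrm{dis}(h,y)\le\bar E_k(\Lambda)+2/k .$$

*Selection.* Condition on the shuffled pairs $(x_i,y_i)$, which determine $\mathcal L$. Since $P_{t,k}$ is $P_t$ conditioned on a known label, the labeled positions form a uniform $n$-subset of the known positions. The test position is uniform among all remaining positions.

Let $\hat\lambda$ be the fraction of known positions. We have the identity

$$\mathrm{dis}(h,y)=1-\frac1N\sum_i\mathbf 1\{h_i=unk\}-\hat\lambda\operatorname{avg}_{i:\,y_i\ne unk}\big(\mathbf 1\{h_i=y_i\}-\mathbf 1\{h_i=unk\}\big).$$

Compare it with (3). The bound of Hoeffding (1963) for sampling without replacement, together with Lemma 4, gives

$$\mathbb E\max_{h\in\mathcal L}\big|\widehat{\mathrm{Er}}(h)-\mathrm{dis}(h,y)\big|\le\frac{\sqrt2}k+\mathbb E|\hat\lambda-\lambda|\le\frac{\sqrt2}k+\frac nN+\frac1{\sqrt N}\le\frac2k .$$

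Hence $\mathbb E\,\mathrm{dis}(\hat h,y)\le\bar E_k(\Lambda)+6/k$. The choice of $\hat h$ does not depend on which unlabeled position is the test point. So the test error is at most

$$\frac N{N-n}\,\mathbb E\,\mathrm{dis}(\hat h,y)\le\bar E_k(\Lambda)+\frac7k .$$

The right side does not depend on $M$ or $d$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 3.** Feature vectors below are padded with zeros to dimension $d$.

*First bound.* Take a Gaussian splitting with error at least $E_G(\Lambda)-\varepsilon$. On an enlarged space, write $Z=v_\omega+S_\omega\xi$, with $\xi\sim\mathcal N(0,I_r)$ independent of $\omega$. Round $(v_\omega,S_\omega)$ to finitely many values $(v_j,S_j)$, where $j=j(\omega)$. Do this finely enough that the law $\Lambda'$ of $(v_j+S_j\xi,Y)$ is within $\delta$ of $\Lambda$. Let $\pi_j(\cdot\mid\xi)$ be the law of $Y$ given $(j,\xi)$. The Bayes error given $j$ is at least the Bayes error given $\omega$.

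Put $D=\lfloor d/r\rfloor-1\ge d/(3r)$, and let $\theta$ be uniform on $\{\pm D^{-1/2}\}^D$. To generate a target sample, draw $j$ and an independent $r\times D$ standard Gaussian matrix $\Xi$, and set

$$X=\sqrt{2r}\,(v_j,\ S_j\Xi),\qquad Y\sim\pi_j(\cdot\mid\Xi\theta).$$

The encoder $f_\theta(v,H)=(v+H\theta)/\sqrt{2r}$ has representation law $\Lambda'$. The feature marginal does not depend on $\theta$. It is a mixture of Gaussians whose number and Poincaré constants are bounded independently of $d$. Since $P_{t,k}(X)\le P_t(X)/\lambda$, Assumption 1 holds with $M$ independent of $d$.

Reveal $(j,\Xi)$ with every sample, which can only help the learner. Apply Lemma 6 with $\bar p=\mathbb P(Y=\cdot\mid j)$. The standard Gaussian vectors $\Xi\theta$ and $\Xi\theta'$ have cross-covariance $(\theta\cdot\theta')I_r$. The Hermite expansion therefore gives, for bounded $\phi$,

$$\mathrm{Cov}\big(\phi(\Xi\theta),\phi(\Xi\theta')\big)\le|\theta\cdot\theta'|\,\mathrm{Var}\,\phi(\xi).$$

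The variances of the label probabilities sum to at most 1, so $c(\theta,\theta')\le|\theta\cdot\theta'|$.

For independent uniform $\theta$ and $\theta'$, we have $\mathbb E\exp(D(\theta\cdot\theta')^2/4)\le\sqrt2$. For the pair in Lemma 6, the Donsker–Varadhan inequality then gives

$$\frac D4\,\mathbb E(\theta\cdot\theta')^2\le I(\theta;\theta')+\log\sqrt2\le\iota_n .$$

Thus $\sqrt{\mathbb E\,c}\le(12r\iota_n/d)^{1/4}\le2(r\iota_n/d)^{1/4}$, which proves the first bound.

*Second bound.* Clip $Z$ to a large cube and add small uniform noise. With a small probability, replace the result by a uniform point of the enlarged cube. This gives a randomized function $Z'$ of $Z$ such that the law $\Lambda'$ of $(Z',Y)$ is within $\delta$ of $\Lambda$. The density of $Z'$ is bounded above and below on a cube. By bounded perturbation and tensorization (Bakry, Gentil, and Ledoux 2014), all products of its law share one finite Poincaré constant.

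Let $D=\lfloor d/r\rfloor$ and $X=\sqrt r\,(Z'_1,\dots,Z'_D)$, with independent copies of $Z'$. Take $\theta$ uniform in $[D]$ and $Y\sim\Lambda'(\cdot\mid Z'_\theta)$. The map $X\mapsto Z'_\theta$ is an encoder, and Assumption 1 holds as before. With $\bar p=\Lambda(Y=\cdot)$, independence gives $c(\theta,\theta')\le\mathbf 1\{\theta=\theta'\}$. Fano's inequality gives $\mathbb P(\theta=\theta')\le\iota_n/\log D$, and Lemma 6 finishes the proof. ∎

**Proof of Theorem 1.** The outer limits exist by monotonicity.

In the first regime, a constant prediction has error at most $E_0+\delta$, and Theorem 3 gives the matching lower bound.

In the second regime, an informed learner can simulate unlabeled samples and discard surplus labels. Theorem 2 then gives the upper bound, since $\delta_k$ does not depend on $M$. Theorem 3 gives the lower bound.

In the third regime, choose a classifier $h$ on $\mathbb R^r$ with $\Lambda$-error at most $E_*+\varepsilon$ that is constant on the cells of a finite grid with $\Lambda$-null boundaries. For small $\delta$, every target in the class has an encoder with $\mathrm{Er}(P_t,h\circ f)\le E_*+2\varepsilon$. The label regions of $h\circ f$ are Boolean combinations of boundedly many halfspaces, so they form classes of VC dimension $O(d)$. Minimize (3) over these classifiers, with the exact probability of predicting $unk$ in place of the first sum. The resulting error is at most $E_*+2\varepsilon+O(\sqrt{d/n})$.

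For the lower bound in this regime, take $X=\sqrt r\,Z'$ from the preceding proof. Its Bayes error is at least $E_*$, because $Z'$ is a randomized function of $Z$. ∎

**Proof of Proposition 1.** Fix a Gaussian splitting.

In part 1, almost surely $\mathbb E[e^{c|Z|^2}\mid\omega]<\infty$ for all integers $c$. This forces the conditional covariance to vanish. So $Z$ is a function of $\omega$, and the error given $\omega$ is at most $E_*$.

In part 2, the support of the conditional Gaussian is almost surely contained in the union of the class supports. It is connected, and the class supports are finitely many disjoint closed sets. It therefore lies in one of them, so $\omega$ determines $Y$.

For part 3, take $\omega$ constant. ∎

**Proof of Proposition 2.** Let $L=\lceil4/\varepsilon^2\rceil$ and $D=\lfloor d/(rL)\rfloor$, and draw $\theta$ uniformly from $[L]^D$. To generate a sample, draw $J$ uniformly from $[D]$ and independent copies $Z_1,\dots,Z_L$ of $Z$. Set

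$$X=\sqrt{rD}\;e_J\otimes(Z_1,\dots,Z_L),\qquad Y\sim\Lambda(\cdot\mid Z_{\theta_J}).$$

The encoder $f_\theta(x)=(rD)^{-1/2}\sum_jx_{j,\theta_j}$ has representation law $\Lambda$. The matrix $\mathbb EXX^\top$ is block diagonal, with blocks that do not depend on $d$. The feature marginal does not depend on $\theta$.

With probability at least $1-n/D$, the test index $J$ is absent from the labeled sample. The posterior label law is then $\frac1L\sum_a\Lambda(\cdot\mid Z_a)$, whose expected Euclidean distance from the class prior is at most $L^{-1/2}$. So the error is at least $E_0-L^{-1/2}-n/D$. ∎

**Proof of Theorem 4.** Part 1 follows from Theorem 2 and Proposition 1.

For part 2, let $\Gamma=\mathcal N(0,\sigma^2I_r)$ and $\Lambda=\lambda Q+(1-\lambda)\,\Gamma\otimes\delta_{unk}$. Write $p(y\mid z)$ for the label kernel of $\Lambda$, and put

$$\Delta=(1-\lambda)\Big(\mathbb E_\Gamma\max_yp(y\mid Z)-\max_y\mathbb E_\Gamma\, p(y\mid Z)\Big).$$

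Outside the support of $Q$, the only optimal label is $unk$. For large $\sigma$ the density of $\Gamma$ is uniformly small, so some known label is strictly more likely than $unk$ on a set of positive measure. No single label is then optimal $\Gamma$-almost everywhere, and hence $\Delta>0$.

Use $\theta$, $\Xi$, and $f_\theta$ from the first part of the proof of Theorem 3. With probability $\lambda$, let $X=\sqrt{2r}\,(V,0)$ with $V\sim Q(Z)$. Otherwise let $X=\sqrt{2r}\,(0,\sigma\Xi)$. Draw $Y\sim p(\cdot\mid f_\theta(X))$.

The law of $f_\theta(X)$ is the $Z$-marginal of $\Lambda$, so the representation law is exactly $\Lambda$. Assumption 1 holds with $M$ independent of $d$, because $Q(Z)$ is dominated by a multiple of the uniform law on a cube.

Apply Lemma 6 with $\bar p=p(\cdot\mid V)$ on the first component and $\bar p=\mathbb E_\Gamma\,p(\cdot\mid Z)$ on the second. Then $1-\mathbb E\max_y\bar p=E_*(\Lambda)+\Delta$ and $c(\theta,\theta')\le|\theta\cdot\theta'|$. The estimate of $\mathbb E(\theta\cdot\theta')^2$ in the proof of Theorem 3 gives the claim. ∎
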